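\documentclass[11pt]{article}
\usepackage[english]{babel}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{proposition}[lemma]{Proposition}
\theoremstyle{definition}
\newtheorem{example}[lemma]{Example}
\def\X{\mathbb{X}}
\def\A{\mathbb{A}}
\def\E{\mathbb{E}}
\def\PP{\mathbb{P}}
\def\uB{{\rm \underline{B}}}

\title{Growth Thresholds for Relative Values in Average-Cost MDPs with Setwise Continuous Transition Probabilities}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Consider a Markov Decision Process with a Borel state space, a finite minimal average cost, and costs and transition probabilities that are respectively inf-compact and setwise continuous in the action. A stationary average-cost optimal policy is known to exist if the relative discounted values $u_\alpha(x)$ have finite lower limits as $\alpha\uparrow1$. We determine what growth of $\sup_xu_\alpha(x)$ can be permitted if the policy may randomize. In general, none can. For every positive, nondecreasing, unbounded function $h$ there is a deterministic two-action model with bounded costs and $u_\alpha\le h(\alpha)$ in which no Borel randomized stationary policy is optimal. If the reverse optimality inequality has a bounded solution, as it does when no one-step cost is below the minimal average cost, then the threshold is logarithmic. In this case a randomized stationary optimal policy exists if $\liminf_{\alpha\uparrow1}\sup_xu_\alpha(x)/|\ln(1-\alpha)|=0$, and it need not exist if $\sup_xu_\alpha(x)=O(|\ln(1-\alpha)|)$. In both counterexamples a nonmeasurable stationary policy is optimal.
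\\
\textbf{Keywords} Markov decision process, average cost, relative value function, randomized stationary policy, Baire category
\end{abstract}

\section{Introduction}
This paper concerns average-cost Markov Decision Processes (MDPs) whose relative values diverge slowly. Let $v_\alpha$ be the optimal discounted cost, and let $u_\alpha=v_\alpha-\inf v_\alpha$. For Borel state spaces and compact action sets, stationary optimal policies were obtained in \cite{Schal} under Assumption~B, which requires $u_\alpha(x)$ to be bounded in $\alpha$ at each state $x$. For setwise continuous transition probabilities, compactness was removed in \cite{HL}. Assumption~$\uB$, which requires only that $\liminf_{\alpha\uparrow1}u_\alpha(x)<\infty$, was shown to suffice in \cite{FKZ} for weakly continuous transition probabilities and by Feinberg and Kasyanov \cite{FK} for setwise continuous ones. Further sufficient conditions are given in \cite{FKP,Yu}. In \cite[Example 4.1]{FK} the relative values are unbounded, but they return to a bounded level along a sequence of discount factors. We ask whether they may be allowed to tend to infinity, and at what rate.

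For nonrandomized stationary policies the answer is negative, as one sees by adjusting the constants in a textbook example \cite[Chapter V]{Ro83}; see also \cite{FR}. In that example, however, a randomized stationary policy is optimal. Ross \cite{Ro71} constructed a countable MDP in which randomized stationary policies are not even $\varepsilon$-optimal, and Blackwell and Ramakrishnan \cite{BR} constructed a Borel gambling problem without uniformly $\varepsilon$-optimal stationary plans. Such examples say nothing about slow growth. Indeed, by \eqref{eq:sandwich} below, if there is no stationary $\varepsilon$-optimal policy, then $\sup_xu_\alpha(x)\ge\varepsilon/(1-\alpha)$.

Theorem~\ref{th:main} answers the question for randomized stationary policies and bounds $u_\alpha(x)\le h(\alpha)$ with nondecreasing $h$. For general costs no unbounded $h$ is sufficient. Thus Assumption~$\uB$ in \cite[Theorem 3.3]{FK} cannot be replaced with any growth bound, even if the bound is uniform in the state and randomization is allowed. The answer changes if the reverse optimality inequality has a bounded solution. Then $h$ is sufficient if and only if
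\[
\liminf_{\alpha\uparrow1}\frac{h(\alpha)}{|\ln(1-\alpha)|}=0.
\]
In our two counterexamples the only obstacle is measurability. They have optimal stationary policies that are not Borel, and so each of their countable submodels has a stationary optimal policy. Their costs and transitions are continuous, so they also limit possible extensions of \cite{FKZ}.

Section~\ref{s:model} describes the model and states the main theorem. Section~\ref{s:pos} proves existence below the logarithmic rate by applying the discounted-cost results of \cite{FK} to a decreasing sequence of sets of mixed actions. That result needs a bound that is uniform in the state, so it does not contain \cite[Theorem 3.3]{FK}. Sections~\ref{s:ex1} and~\ref{s:ex2} give the counterexamples. The first adapts from \cite[Example 4.1]{FK} the idea of blocks whose excess costs cancel. Both exclude Borel solutions by Baire category, a standard method in descriptive combinatorics; see, e.g., \cite{KST}.

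\section{MDPs with Slowly Growing Relative Values}\label{s:model}
We use the model of \cite{FK}. The state space $\X$ and the action space $\A$ are Borel subsets of Polish spaces. The sets $A(x)\subset\A$ of feasible actions have a Borel graph ${\rm Gr}(A)$ and admit a Borel selector. The cost $c:{\rm Gr}(A)\to[0,+\infty]$ and the transition probability $q(\,\cdot\,|x,a)$ are Borel.

\medskip
\noindent\textbf{Assumption ${\rm S}^*$.} For each $x\in\X$:
\begin{itemize}
\item[(i)] $c(x,\cdot)$ is inf-compact, that is, $\{a\in A(x):c(x,a)\le\lambda\}$ is compact for every real $\lambda$;
\item[(ii)] $qf(x,a):=\int_\X f(y)q(dy|x,a)$ is continuous in $a\in A(x)$ for every bounded Borel function $f$.
\end{itemize}

Policies may be randomized and history-dependent, and they are Borel unless stated otherwise. A \emph{randomized stationary} policy is given by one stochastic kernel $\pi(da|x)$ with $\pi(A(x)|x)=1$. A \emph{stationary} policy is given by a selector of $A$. For a policy $\pi$, a horizon $T$, and $\alpha\in[0,1)$, put
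\[
v^\pi_{T,1}(x)=\E^\pi_x\sum_{t=0}^{T-1}c(x_t,a_t),\quad
v^\pi_\alpha(x)=\E^\pi_x\sum_{t=0}^{\infty}\alpha^tc(x_t,a_t),\quad
w^\pi(x)=\limsup_{T\to\infty}\frac{v^\pi_{T,1}(x)}{T}.
\]
Let $v_\alpha=\inf_\pi v_\alpha^\pi$ and $w=\inf_\pi w^\pi$. A policy $\pi$ is \emph{optimal} if $w^\pi(x)=w(x)$ for all $x$. As in \cite{FK}, we consider only MDPs with $w^*:=\inf_xw(x)<+\infty$. Then $m_\alpha:=\inf_xv_\alpha(x)$ is finite, and we set
\[
u_\alpha=v_\alpha-m_\alpha,\qquad T_\alpha=\frac1{1-\alpha}.
\]
Assumption~$\uB$ states that $\liminf_{\alpha\uparrow1}u_\alpha(x)<+\infty$ for all $x$. We use the following known facts.

\begin{theorem}[{\cite[Theorems 2.2, 3.1, and 3.3]{FK}}]\label{th:FK}\
\begin{itemize}
\item[{\rm(a)}] A set-valued map between Borel spaces with a Borel graph and nonempty compact values has a Borel selector.
\item[{\rm(b)}] Under Assumption~${\rm S}^*$, the function $v_\alpha$ is Borel, and
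\[
v_\alpha(x)=\min_{a\in A(x)}\{c(x,a)+\alpha\, qv_\alpha(x,a)\},\qquad x\in\X.
\]
Some stationary policy $\phi$ attains this minimum at all states, and $v^\phi_\alpha=v_\alpha$.
\item[{\rm(c)}] Under Assumptions~${\rm S}^*$ and $\uB$, there is a stationary optimal policy.
\end{itemize}
\end{theorem}

Write $\|f\|=\sup_x|f(x)|$. For a bounded Borel function $f$ on $\X$, define
\[
c_f(x,a)=c(x,a)+qf(x,a)-f(x).
\]
The added terms telescope: for every policy, initial state, horizon, and discount factor,
\begin{equation}\label{eq:tel}
\Big|\E^\pi_x\sum_{t<T}\big(qf(x_t,a_t)-f(x_t)\big)\Big|\le2\|f\|,\quad
\Big|\E^\pi_x\sum_{t\ge0}\alpha^t\big(qf(x_t,a_t)-f(x_t)\big)\Big|\le2\|f\|.
\end{equation}
Suppose that Assumption~${\rm S}^*$ holds and $u_\alpha$ is bounded. By Theorem~\ref{th:FK}(b), $c_{u_\alpha}\ge(1-\alpha)m_\alpha$ on ${\rm Gr}(A)$, and $c_{u_\alpha}(x,\phi(x))\le(1-\alpha)(m_\alpha+\|u_\alpha\|)$. Therefore
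\begin{equation}\label{eq:sandwich}
(1-\alpha)m_\alpha\le w^*\le w^\phi(x)\le(1-\alpha)(m_\alpha+\|u_\alpha\|),\qquad x\in\X.
\end{equation}

We consider two more assumptions. In the first, $h:[0,1)\to(0,+\infty)$ is a given nondecreasing function.

\medskip
\noindent\textbf{Assumption ${\rm B}_h$.} $u_\alpha(x)\le h(\alpha)$ for all $x\in\X$ and $\alpha\in[0,1)$.

\medskip
\noindent\textbf{Assumption R.} There is a bounded Borel function $g$ such that
\[
w^*+g(x)\le c(x,a)+qg(x,a),\qquad (x,a)\in{\rm Gr}(A).
\]

Assumption~R is the average-cost optimality inequality with its direction reversed. It holds with $g=0$ if $c\ge w^*$, and in particular if $w^*=0$.

\begin{theorem}\label{th:main}
Let $h:[0,1)\to(0,+\infty)$ be nondecreasing.
\begin{itemize}
\item[{\rm(i)}] All MDPs satisfying Assumptions~${\rm S}^*$ and ${\rm B}_h$ have randomized stationary optimal policies if and only if $h$ is bounded.
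\item[{\rm(ii)}] All MDPs satisfying Assumptions~${\rm S}^*$, ${\rm B}_h$, and ${\rm R}$ have randomized stationary optimal policies if and only if $\liminf_{\alpha\uparrow1}h(\alpha)/\ln T_\alpha=0$.
\item[{\rm(iii)}] All MDPs satisfying Assumptions~${\rm S}^*$, ${\rm B}_h$, and ${\rm R}$ have stationary optimal policies if and only if $h$ is bounded.
\end{itemize}
\end{theorem}

Statement (iii) is essentially known and is included for comparison.

\begin{proof}
Sufficiency follows from Theorem~\ref{th:FK}(c) in (i) and (iii), and from Theorem~\ref{th:pos} below in (ii).

Multiplying $c$ by a positive constant multiplies $u_\alpha$ by that constant and preserves optimal policies and Assumptions~${\rm S}^*$ and~R. To prove necessity, we may therefore assume that $h\ge1$ and look for counterexamples with $u_\alpha\le Ch(\alpha)$ for some constant $C$. Proposition~\ref{pr:1} gives one for (i). If the lower limit in (ii) is positive, then $1+\log_2T_\alpha\le Ch(\alpha)$ on $[0,1)$ for some $C$, and Proposition~\ref{pr:2} applies.

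For (iii), let $h$ be unbounded, and choose integers $1\le\ell_1<\ell_2<\ldots$ with $h(1-1/\ell_n)\ge n$. Then
\begin{equation}\label{eq:ell}
\ell_n<T_\alpha\quad\mbox{implies}\quad n\le h(\alpha).
\end{equation}
Following \cite[Chapter V]{Ro83}, let $\X=\{1,2,\ldots\}$. At the state $n$ one may stay at cost $1/\ell_n$ or move to $n+1$ at cost $1$. Then $w\equiv0$, while every stationary policy has positive average cost. Let $k$ be the number of indices $n$ with $\ell_n<T_\alpha$. Moving $k$ times and then staying shows that $u_\alpha\le v_\alpha\le k+1\le2h(\alpha)$.
\end{proof}

\section{Existence of Randomized Stationary Optimal Policies}\label{s:pos}

\begin{theorem}\label{th:pos}
Let Assumptions~${\rm S}^*$ and ${\rm R}$ hold, and let
\begin{equation}\label{eq:sublog}
\liminf_{\alpha\uparrow1}\frac{\|u_\alpha\|}{\ln T_\alpha}=0.
\end{equation}
Then there is a randomized stationary policy $\pi$ such that
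\[
\lim_{T\to\infty}\ \sup_{x\in\X}\Big|\frac1Tv^\pi_{T,1}(x)-w^*\Big|=0.
\]
In particular, $\pi$ is optimal and $w\equiv w^*$.
\end{theorem}

We begin with a normalization. Let $g$ be as in Assumption~R, and replace $c$ with $c_g-w^*\ge0$. The new cost is inf-compact in $a$, because it differs from $c$ by a bounded function that is continuous in $a$. By \eqref{eq:tel}, all average costs decrease by $w^*$, and $u_\alpha$ changes by at most $4\|g\|$. Neither \eqref{eq:sublog} nor the conclusion of the theorem is affected. So, in this section we assume that the hypotheses of Theorem~\ref{th:pos} hold with $w^*=0$. By \eqref{eq:sandwich}, $m_\alpha=0$ whenever $u_\alpha$ is bounded. Hence there is a sequence $\alpha_n\uparrow1$ such that
\begin{equation}\label{eq:seq}
\|v_{\alpha_n}\|<+\infty\quad\mbox{and}\quad\|v_{\alpha_n}\|=o(\ln T_{\alpha_n}).
\end{equation}

Next we pass to mixed actions. Let $\PP(\A)$ be the Borel space of probability measures on $\A$ with the topology of weak convergence. We identify actions with Dirac measures, extend $c$ and $q$ by integration, and put
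\[
B_0(x)=\{\mu\in\PP(\A):\mu(A(x))=1,\ c(x,\mu)<+\infty\}.
\]
These sets are convex, and they are nonempty by \eqref{eq:seq}. Their graph and the extensions of $c$ and $q$ are Borel; see \cite[Section 7.4]{BS}. If $c(x,\cdot)$ is set equal to $+\infty$ outside $A(x)$, it is inf-compact on $\A$. Thus each set $\{\mu\in\PP(\A):c(x,\mu)\le\lambda\}$ is closed and tight, and hence compact. For measures concentrated on $A(x)$, weak convergence on $\A$ and on $A(x)$ coincide, so $qf(x,\cdot)$ is continuous on $B_0(x)$ for bounded Borel $f$. Therefore Assumption~${\rm S}^*$ holds for the action sets $B_0(x)$. Borel selectors of $B_0$ are randomized stationary policies of the original MDP.

A \emph{restriction} is a set-valued map $B$ with a Borel graph and nonempty convex values $B(x)\subset B_0(x)$ on which $c(x,\cdot)$ is inf-compact. We call $B$ \emph{rich} if there are a constant $K>0$, a bounded Borel function $g$, and Borel maps $b(x,\mu)\in B(x)$ and $p(x,\mu)\in(0,1]$ on ${\rm Gr}(B_0)$ such that
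\begin{align}
q(\,\cdot\,|x,b(x,\mu))&\ge p(x,\mu)\,q(\,\cdot\,|x,\mu),\label{eq:R1}\\
c(x,b(x,\mu))&\le c(x,\mu)+K(1-p(x,\mu)),\label{eq:R2}\\
-\ln p(x,\mu)&\le Kc_g(x,\mu).\label{eq:R3}
\end{align}
In words, any action $\mu$ can be imitated within $B$ with success probability $p$, and $-\ln p$ is bounded by a multiple of the cost, up to a telescoping term. The restriction $B_0$ is rich, with $b(x,\mu)=\mu$, $p=1$, $g=0$, and $K=1$.

The proof of Theorem~\ref{th:pos} rests on two lemmas. The logarithm appears in the first one. A plan with total cost $H$ can be imitated with probability of order at least $e^{-KH}$, and a successful imitation lasts about $T_\alpha$ steps.

\begin{lemma}\label{lm:A}
If $B$ is rich and $\varepsilon>0$, then there are $\alpha\in(0,1)$ and a Borel selector $\psi$ of $B$ such that $(1-\alpha)\|v_\alpha^\psi\|\le\varepsilon$.
\end{lemma}
\begin{proof}
Let $\alpha=\alpha_n$ and $H=\|v_\alpha\|$, and let $\phi$ be the policy from Theorem~\ref{th:FK}(b). Since $c(x,\phi(x))\le H$, we may define $\psi(x)=b(x,\phi(x))$ and $p(x)=p(x,\phi(x))$. By \eqref{eq:R2}, the function $V=v_\alpha^\psi$ is bounded. Put $M=\|V\|$. The equation $V(x)=c(x,\psi(x))+\alpha\,qV(x,\psi(x))$ and \eqref{eq:R1}, \eqref{eq:R2} give
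\[
V(x)\le c(x,\phi(x))+(K+M)(1-p(x))+\alpha\,p(x)\,qV(x,\phi(x)).
\]
Let $Z_t=\prod_{s<t}p(x_s)$, with $Z_0=1$. Iterating this inequality, we obtain
\begin{align*}
V(x)&\le H+(K+M)\,\E_x^\phi\sum_{t\ge0}\alpha^t(Z_t-Z_{t+1})\\
&=H+(K+M)\Big(1-\E_x^\phi\sum_{t\ge1}(1-\alpha)\alpha^{t-1}Z_t\Big).
\end{align*}
The weights $(1-\alpha)\alpha^{t-1}$ sum to $1$. By Jensen's inequality, \eqref{eq:R3}, and \eqref{eq:tel},
\[
\E_x^\phi\sum_{t\ge1}(1-\alpha)\alpha^{t-1}Z_t\ \ge\ \exp\Big(\E_x^\phi\sum_{s\ge0}\alpha^s\ln p(x_s)\Big)\ \ge\ e^{-K(H+2\|g\|)}=:\zeta.
\]
Hence $M\le H+K+(1-\zeta)M$, that is,
\[
M\le(H+K)\,e^{K(H+2\|g\|)}.
\]
Here $K$ and $g$ do not depend on $n$. By \eqref{eq:seq}, the right-hand side is $o(T_{\alpha_n})$, so any sufficiently large $n$ works.
\end{proof}

\begin{lemma}\label{lm:B}
If $B$ is rich and $\varepsilon>0$, then there are a rich restriction $B'$ with compact values $B'(x)\subset B(x)$ and a bounded Borel function $f$ such that $c_f\le2\varepsilon$ on ${\rm Gr}(B')$.
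\end{lemma}
\begin{proof}
Take $\alpha$ and $\psi$ from Lemma~\ref{lm:A}. The MDP with the action sets $B(x)$ has the selector $\psi$ and satisfies Assumption~${\rm S}^*$. Let $f\ge0$ be its $\alpha$-discounted value, and let $\chi$ be the selector of $B$ given by Theorem~\ref{th:FK}(b). Then $f$ is Borel and $(1-\alpha)\|f\|\le\varepsilon$. The optimality equation yields
\[
c_f\ge0\ \mbox{ on }{\rm Gr}(B),\qquad c_f(x,\chi(x))\le\varepsilon,\qquad c(x,\chi(x))\le\|f\|.
\]
Define $B'(x)=\{\mu\in B(x):c_f(x,\mu)\le2\varepsilon\}$. This set contains $\chi(x)$. It is convex and compact, because $c_f(x,\cdot)$ is affine and inf-compact on $B(x)$. Thus $B'$ is a restriction, and it remains to show that it is rich.

Fix $(x,\mu)\in{\rm Gr}(B_0)$, write $b=b(x,\mu)$ and $p=p(x,\mu)$, and set
\[
\gamma=c_f(x,b)\in[0,+\infty),\quad \lambda=\frac{\varepsilon}{\varepsilon+\gamma},\quad b'=\lambda b+(1-\lambda)\chi(x),\quad p'=\lambda p.
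\]
These are Borel functions of $(x,\mu)$. Since $c_f(x,b')\le\lambda\gamma+\varepsilon\le2\varepsilon$, we have $b'\in B'(x)$. Inequality \eqref{eq:R1} for $(b',p')$ follows from the same inequality for $(b,p)$. Put $K_0=K+\|f\|$. Then
\[
c(x,b')\le c(x,\mu)+\lambda K(1-p)+(1-\lambda)\|f\|\le c(x,\mu)+K_0(1-p'),
\]
which is \eqref{eq:R2}. Next, \eqref{eq:R1} and $f\ge0$ imply $qf(x,b)\le qf(x,\mu)+(1-p)\|f\|$. Together with \eqref{eq:R2}, \eqref{eq:R3}, and $1-p\le-\ln p$, this gives
\[
\gamma\le c_f(x,\mu)+K_0(1-p)\le c_f(x,\mu)+K_0Kc_g(x,\mu).
\]
Since $-\ln\lambda\le\gamma/\varepsilon$, it follows that
\[
-\ln p'\le K_1c_g(x,\mu)+K_2c_f(x,\mu)=(K_1+K_2)\,c_{g'}(x,\mu),
\]
where $K_1=K(1+K_0/\varepsilon)$, $K_2=1/\varepsilon$, and $g'=(K_1g+K_2f)/(K_1+K_2)$. In particular, $c_{g'}\ge0$. So \eqref{eq:R1}--\eqref{eq:R3} hold for $b'$, $p'$, $g'$, and the constant $\max\{K_0,K_1+K_2\}$.
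\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:pos}]
Starting from $B_0$, apply Lemma~\ref{lm:B} successively with $\varepsilon=1/k$, $k=1,2,\ldots$. We obtain restrictions with compact values $B_1(x)\supset B_2(x)\supset\ldots$ and bounded Borel functions $f_k$ such that $c_{f_k}\le2/k$ on ${\rm Gr}(B_k)$. The map $x\mapsto\bigcap_kB_k(x)$ has a Borel graph and nonempty compact values. By Theorem~\ref{th:FK}(a), it has a Borel selector $\pi$, which is a randomized stationary policy. By \eqref{eq:tel},
\[
0\le\frac1Tv^\pi_{T,1}(x)\le\frac2k+\frac{2\|f_k\|}{T}
\]
for all $x$, $T$, and $k$. Let $T\to\infty$ and then $k\to\infty$.
\end{proof}

\section{An Example Showing that Assumption~$\uB$ Cannot Be Replaced with a Growth Bound}\label{s:ex1}
The examples in this section and the next have a common form. Let $Y$ be a countable discrete set of \emph{local states}, and let $\Lambda\subset Y$ be an infinite set of \emph{letters}. Let $\Omega$ be the set of sequences $\omega=(\omega_0,\omega_1,\ldots)$ of letters that are not eventually periodic, with the product topology. Only countably many sequences have been removed, so $\Omega$ is Polish. Let $\sigma\omega=(\omega_1,\omega_2,\ldots)$. For a finite word $z$, the concatenation $\omega\mapsto z\omega$ is a homeomorphism of $\Omega$ onto the open set $[z]$ of sequences in $\Omega$ that begin with $z$.

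The state space is $\X=Y\times\Omega$, and $A(x)=\A=\{0,1\}$. The motion is deterministic and proceeds in \emph{rounds}. Within a round $\omega$ stays fixed, and the cost and the next local state depend only on the current local state and the action. When the round ends, the state becomes $(\omega_0,\sigma\omega)$. Thus $\omega$ lists the local states at which future rounds begin. We identify $\omega\in\Omega$ with the state $(\omega_0,\sigma\omega)$. The costs and transitions of such an MDP are continuous, and Assumption~${\rm S}^*$ holds. Since the motion is deterministic, the average cost of any map $\X\to\A$ is defined, whether or not the map is measurable.

Let $h:[0,1)\to[1,+\infty)$ be nondecreasing and unbounded, and let the positive integers $\ell_n$ satisfy \eqref{eq:ell}.

\begin{example}\label{ex:1}
For each $n\ge1$, the set $Y$ contains \emph{decision states} $(n,i)$, $0\le i<n$, and two \emph{corridors}, a cheap one and an ordinary one, each consisting of $n\ell_n$ states. The letters are the states $(n,0)$. A corridor is traversed one state per step regardless of the actions, and then the round ends. The cost per step is $1-1/\ell_n$ in the cheap corridor and $1$ in the ordinary one.

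At $(n,i)$ both actions cost $2$. Action $1$ leads to $(n,i+1)$ if $i+1<n$, and to the beginning of the cheap corridor if $i+1=n$. Action $0$, called \emph{quitting}, leads to the beginning of the ordinary corridor.
\end{example}

\begin{proposition}\label{pr:1}
In Example~\ref{ex:1}, $w\equiv1$ and $u_\alpha\le4h(\alpha)$ for all $\alpha\in[0,1)$. Some nonmeasurable stationary policy has average cost $1$ at every state, but no Borel randomized stationary policy is optimal.
\end{proposition}

The following lemma is used for both examples. Part (b) lets a nonmeasurable policy count the rounds.

\begin{lemma}\label{lm:G}\
\begin{itemize}
\item[{\rm(a)}] For any countable family of real-valued Borel functions on $\Omega$ there is a dense $G_\delta$ set $G\subset\Omega$ such that their restrictions to $G$ are continuous and, for every word $z$, $\omega\in G$ if and only if $z\omega\in G$.
\item[{\rm(b)}] There is a function $\iota:\Omega\to\mathbb Z$ such that $\iota(\sigma\omega)=\iota(\omega)+1$ for all $\omega$.
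\end{itemize}
\end{lemma}
\begin{proof}
(a) By \cite[Theorem 8.38]{Ke}, the restrictions of the functions to some dense $G_\delta$ set $G_0$ are continuous. Let $G$ consist of all $\omega$ such that $z\sigma^i\omega\in G_0$ for all words $z$, including the empty one, and all $i\ge0$. This set has the required invariance. It is a dense $G_\delta$, because the countably many maps $\omega\mapsto z\sigma^i\omega$ are continuous and open.

(b) Call $\omega$ and $\omega^*$ equivalent if $\sigma^i\omega=\sigma^k\omega^*$ for some $i,k\ge0$. By the axiom of choice, select one sequence $\omega^*$ in each class, and put $\iota(\omega)=k-i$. This number is well defined because $\omega^*$ is not eventually periodic.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{pr:1}]
The \emph{excess} of a part of a trajectory is the sum of $c-1$ over that part. Let $S_t$ be the excess of the first $t$ steps. A round that begins at $(n,0)$ lasts at most $D(n):=n+n\ell_n$ steps, and each of its initial parts has nonnegative excess. Without quitting, it lasts exactly $D(n)$ steps and has excess $0$. With quitting, its excess is at least $1$. For a word $z$, let $D(z)$ be the sum of $D(n)$ over its letters $(n,0)$. We use the identities
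\begin{equation}\label{eq:abel}
v_\alpha^\pi(x)-T_\alpha=\sum_{t\ge1}(1-\alpha)\alpha^{t-1}\,\E_x^\pi S_t,\qquad
\sum_{t\ge1}(1-\alpha)\alpha^{t-1}t=T_\alpha.
\end{equation}

\emph{Values.} Only the first round can contribute negative excess. If the initial local state has index $n$, then $S_t\ge-\min\{n,t/\ell_n\}$ on every trajectory. Thus $w\ge1$. By \eqref{eq:abel}, \eqref{eq:ell}, and $h\ge1$,
\[
v_\alpha(x)-T_\alpha\ge-\min\{n,T_\alpha/\ell_n\}\ge-h(\alpha).
\]
Now consider the stationary policy that quits at $(n,i)$ if and only if $\ell_n\ge T_\alpha$. It quits at most $1+t/T_\alpha$ times in $t$ steps, and each round in which it quits contributes $1$ to $S_t$. The other finished rounds contribute at most $0$. An unfinished round without quitting contributes at most $h(\alpha)$, by \eqref{eq:ell}. Hence $S_t\le h(\alpha)+1+t/T_\alpha$. This gives $w\le1+1/T_\alpha$ for all $\alpha$, so $w\equiv1$. It also gives $v_\alpha-T_\alpha\le h(\alpha)+2$, so $u_\alpha\le2h(\alpha)+2\le4h(\alpha)$.

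\emph{A nonmeasurable optimal policy.} At $((n,i),\omega)$, quit if and only if $n^2>\iota(\omega)$. Along a trajectory, $\iota(\omega)$ increases by $1$ from each round to the next. So it tends to infinity, and at time $t$ it is $O(t)$. The lengths of the rounds with quitting therefore tend to infinity, if there are infinitely many of them, and these rounds contribute $o(t)$ to $S_t$. The other finished rounds contribute at most $0$, and an unfinished one contributes at most $O(\sqrt t)$. Thus the average cost is $1$.

\emph{Borel policies.} Let $\pi$ be a Borel randomized stationary policy. Let $r(\omega)$ be the probability that it quits in the first round when it starts from the state $\omega$. The function $r$ is Borel; take $G$ from Lemma~\ref{lm:G}(a) for it. If the initial state is $\omega\in G$, then round $i=0,1,\ldots$ begins at the state $\sigma^i\omega\in G$.

Suppose first that $r=0$ on $G$. For each $m\ge1$, consider the sequences that begin with some word $z'$ followed by a letter $(n,0)$ with $n\ge\max\{m,D(z')\}$. They form an open dense set. By the Baire category theorem, some $\omega\in G$ belongs to all these sets. Starting from $\omega$, the policy almost surely never quits, and $S_t=n\ge t/2$ at $t=D(z')+n$. These times are arbitrarily large, so $w^\pi(\omega)\ge3/2$.

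Otherwise, by continuity, there are $\delta>0$ and a nonempty word $z$ such that $r\ge\delta$ on $G\cap[z]$. For each $m\ge1$, consider the sequences that begin with some word $z'$ followed by $k\ge\max\{m,D(z')\}$ copies of $z$. Again they form an open dense set, and some $\omega\in G$ belongs to all these sets. Starting from $\omega$, the rounds listed in $z'$ and in the $k$ copies of $z$ are finished by the time
\[
t=D(z')+kD(z)\le k(1+D(z)).
\]
In the first round of each copy the policy quits with probability at least $\delta$. Hence $\E^\pi_\omega S_t\ge\delta k$, and $w^\pi(\omega)\ge1+\delta/(1+D(z))$. In both cases $\pi$ is not optimal.
\end{proof}

\section{An Example Showing that the Logarithmic Rate Is Critical}\label{s:ex2}
The next MDP has the form described at the beginning of Section~\ref{s:ex1}, and its costs are $0$ and $1$. It shows that the lower limit in \eqref{eq:sublog} must be zero and not merely finite.

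\begin{example}\label{ex:2}
Let $\Lambda=\{(j,s):j=1,2,\ldots,\ s=0,1,\ldots\}$ and $Y=\Lambda\cup\{1,2,\ldots\}$. We call $s$ the \emph{position}. The actions at $(j,s)$ have the following effects:
\begin{itemize}
\item action $1$ costs $1$ and leads \emph{up} to $(j,s+1)$;
\item if $j$ does not divide $s$, action $0$ costs $0$ and leads \emph{down} to $(j,s-1)$;
\item if $j$ divides $s$, action $0$ costs $1$ and \emph{exits} to the local state $2^{s+j}$.
\end{itemize}
At a local state $r\in\{1,2,\ldots\}$ both actions cost $0$. They lead to $r-1$ if $r>1$ and end the round if $r=1$. Thus an exit at the position $s$ is followed by a free corridor of $2^{s+j}$ steps.
\end{example}

\begin{proposition}\label{pr:2}
In Example~\ref{ex:2}, $w\equiv0$, Assumption~${\rm R}$ holds, and $u_\alpha\le2(1+\log_2T_\alpha)$ for all $\alpha\in[0,1)$. Some nonmeasurable stationary policy has average cost $0$ at every state, but no Borel randomized stationary policy is optimal.
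\end{proposition}

The proof uses two lemmas. In both, we suppose that $\pi$ is a Borel randomized stationary policy with $w^\pi\equiv0$. We write $V_T(\omega)=v^\pi_{T,1}(\omega)$ for $\omega\in\Omega$, and we take $G$ from Lemma~\ref{lm:G}(a) for the functions $V_1,V_2,\ldots$. The first lemma shows that $\pi$ is uniformly good on $G$. The second shows that, for some $j$, this forces $\pi$ to reach long corridors only rarely.

\begin{lemma}\label{lm:unif}
$\lim_{T\to\infty}\sup_{\omega\in G}V_T(\omega)/T=0$.
\end{lemma}
\begin{proof}
Fix $\varepsilon\in(0,1/4)$. The sets $\{\omega\in G:V_T(\omega)\le\varepsilon T\mbox{ for all }T\ge N\}$, $N\ge1$, are closed in the Polish space $G$ and cover it. One of them has an interior point. Hence there are $N$ and a nonempty word $z$ such that
\begin{equation}\label{eq:baire}
V_T(z\omega)\le\varepsilon T,\qquad\omega\in G,\ T\ge N.
\end{equation}
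For the initial state $z\omega$, let $\tau\le\infty$ be the time at which the rounds listed in $z$ are finished. Let $C_T$ be the cost incurred before the time $\min\{\tau,T\}$. Both are functions of the action sequence, which is a point of the compact space $\{0,1\}^{\mathbb N}$, and these functions do not depend on $\omega$. Each $C_T$ and each event $\{\tau>M\}$ depends on finitely many actions. Let $P_\omega$ be the law of the action sequence under $\pi$.

We claim that, for some $M$, $P_\omega(\tau\le M)\ge1/2$ for all $\omega\in G$. If not, choose $\omega^M\in G$ with $P_{\omega^M}(\tau>M)>1/2$ for each $M$, and let $P$ be a weak limit of a subsequence of these laws. Then $P(\tau=\infty)\ge1/2$, and $\int C_T\,dP\le\varepsilon T$ for $T\ge N$ by \eqref{eq:baire}. If $\tau=\infty$, then from some time on the process moves only up and down. Since the position remains nonnegative, $\liminf_TC_T/T\ge1/2$ on this event. Fatou's lemma gives $\varepsilon\ge1/4$, a contradiction.

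If $\tau$ is finite, the state at the time $\tau$ is $\omega$. By the Markov property, $c\ge0$, and \eqref{eq:baire},
\[
\tfrac12V_T(\omega)\le V_{M+T}(z\omega)\le\varepsilon(M+T),\qquad\omega\in G,\ T\ge N.
\]
Thus $\limsup_T\sup_GV_T/T\le2\varepsilon$, and $\varepsilon$ is arbitrarily small.
\end{proof}

\begin{lemma}\label{lm:short}
There is $j\ge1$ such that, for every $\omega\in G$, the expected number of corridor steps in a round that begins at $((j,0),\omega)$ is at most $2^{j+1}$.
\end{lemma}
\begin{proof}
For $\theta\le1/2$, an $N$-element set has at most $2^{NH_2(\theta)}$ subsets of size at most $\theta N$, where $H_2$ is the binary entropy function. Choose $\theta\in(0,1/4]$ with $H_2(\theta)\le1/36$. By Lemma~\ref{lm:unif}, choose an integer $L\ge18$ such that $V_{2L}\le\theta L$ on $G$, and put $j=6L$. Fix $\omega\in G$ and an integer $k\ge0$. Let $\beta_i$ be the probability that $\pi$ chooses action $0$ at $((j,i),\omega)$.

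Let $kj+L-1\le s\le kj+4L-1$, and run $\pi$ for $2L$ steps from $((j,s),\omega)$. This state is identified with the sequence $(j,s)\omega$, which belongs to $G$. By Markov's inequality, with probability at least $1/2$ there are at most $2\theta L$ upward moves. During these steps the position does not reach $(k+1)j$, and the round does not end, because $2^j>2L$. So the trajectory of states is determined by the times of the upward moves. At most $2^{L/18}$ trajectories have at most $2\theta L$ upward moves, and one of them has probability at least $2^{-1-L/18}\ge2^{-L/9}$.

This trajectory has at most $L/2$ upward moves. It therefore either exits at $kj$ or ends at a position not exceeding $s-L$. In both cases it uses action $0$ at each of the positions $s-L+1,\ldots,s$. Consequently,
\[
\prod_{i=s-L+1}^s\beta_i\ge2^{-L/9}.
\]
In particular, these $\beta_i$ are positive. Put $\rho_i=(1-\beta_i)/\beta_i$. Since $(1-\beta)\beta^8\le1/8$ on $[0,1]$, we have $\rho_i\le\beta_i^{-9}/8$, and so $\prod_{i=s-L+1}^s\rho_i\le4^{-L}$. Using this for $s=kj+mL-1$, $m=1,2,3,4$, we obtain
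\begin{equation}\label{eq:rho}
\prod_{i=kj}^{kj+4L-1}\rho_i\le2^{-8L}\le2^{-j-1}.
\end{equation}

Regard an exit at $kj$ as a downward move into an absorbing state. By the gambler's ruin formula, the probability of reaching $kj+4L$ from $kj$ before exiting is
\[
\Big(1+\sum_{m=0}^{4L-1}\ \prod_{i=kj}^{kj+m}\rho_i^{-1}\Big)^{-1},
\]
or $0$ if one of these $\rho_i$ is zero. By \eqref{eq:rho}, it is at most $2^{-j-1}$. This holds for every $k$. Hence a round that begins at the position $0$ reaches the position $kj$ with probability at most $2^{-k(j+1)}$. Its expected number of corridor steps is at most
\[
\sum_{k\ge0}2^{-k(j+1)}\,2^{kj+j}=2^{j+1}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{pr:2}]
For $n\ge1$, let $\phi_n$ be the stationary policy that moves up at $(j,s)$ if and only if $(\lfloor s/j\rfloor+1)j<n$. In each round it makes at most $n-1$ upward moves, and it exits at a position $kj$ with $kj+j\ge n$. So each round costs at most $n$, and each exit is followed by at least $2^n$ free steps. Therefore $w^{\phi_n}\le n2^{-n}$. Thus $w\equiv0$, and Assumption~R holds with $g=0$. For $n=1+\lfloor\log_2T_\alpha\rfloor$ we have $\alpha^{2^n}\le\alpha^{T_\alpha}\le1/e$, and so
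\[
u_\alpha\le v_\alpha^{\phi_n}\le\frac{n}{1-1/e}\le2(1+\log_2T_\alpha).
\]

Consider the nonmeasurable stationary policy that acts at $(y,\omega)$ as $\phi_n$ with $n=\max\{1,\iota(\omega)\}$. Fix an initial state, and let $\iota_0$ be the initial value of $\iota$. The rounds $0,\ldots,i$ cost $O(i^2)$ in total, while for $i\ge2$ round $i$ begins no earlier than the time $2^{\iota_0+i-1}$. Hence the average cost is $0$.

Finally, suppose that a Borel randomized stationary policy $\pi$ is optimal. Take $G$ as above and $j$ from Lemma~\ref{lm:short}. Given $T$, choose $\omega\in G$ that begins with $T$ copies of the letter $(j,0)$, and run $\pi$ from $\omega$ for $T$ steps. Let $C$ be the total cost. Every round begun during these steps begins at $(j,0)$, where both actions cost $1$. So there are at most $C$ such rounds. In each of them downward moves do not outnumber upward moves, so at most $2C$ steps are spent outside corridors. Conditioning at the beginning of each round and using Lemma~\ref{lm:short}, we see that the expected number of corridor steps is at most $2^{j+1}\E_\omega^\pi C$. Therefore
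\[
T\le(2+2^{j+1})V_T(\omega).
\]
Since $j$ does not depend on $T$, this contradicts Lemma~\ref{lm:unif}.
\end{proof}

\end{document}
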